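\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_2^d}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\Nor}{N}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof That One Random Layer\\ Makes Data Linearly Separable}
\author{Claude}
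\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosal, Mahankali and Sun showed that a wide enough random ReLU layer sends two
bounded sets at positive distance to linearly separable sets. We give a short,
self-contained proof of their theorem, with the same width, bias range and
margin. The idea is to regard each neuron as a point of the input space. A layer
separates the data as soon as these points form a fine enough net of it, and the
width bound then comes from the volume of a Euclidean ball. Finite and infinite
sets are treated together. The same criterion and a shift of the Gaussian
measure give their dimension-free theorem, with an explicit absolute constant
and without concentration of random matrices.
\end{abstract}

\tableofcontents

\section{Introduction}

A cheap way to classify data is to pass it through a randomly initialized neural
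network (RINN) and to train only a linear classifier on the output \cite{RR}.
For this to succeed without error, the untrained network must already have moved
the two classes to opposite sides of a hyperplane. This leads to the following
problem, studied in \cite{DGJS,GMS}.

\begin{question}
Let $X^+,X^-\subset\R^d$ be bounded and \emph{$\delta$-separated}, meaning that
points of different sets are at distance at least $\delta>0$. How wide must a
one-layer RINN $\Phi$ be for $\Phi(X^+)$ and $\Phi(X^-)$ to be linearly
separable with high probability, and how large is the margin?
\end{question}

Ghosal, Mahankali and Sun \cite{GMS} gave two sufficient widths, one in terms of
$d$ and one in terms of the Gaussian width of the data. This paper gives a
simpler proof of both results. Beyond elementary calculus and probability, it
uses only the mean value inequality for functions with nonnegative Laplacian.

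\subsection{Setup and Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\B(c,r)$ for the closed ball with
center $c$ and radius $r$, and $R\B:=\B(0,R)$. The unit ball has volume
$\kappa_d$, so the unit sphere $\Sph$ has area $d\kappa_d$. For $z\ne0$ put
$\hat z:=z/\|z\|$, and let $\hat 0$ be a fixed unit vector. The \emph{Gaussian
width} of $T\subset\R^d$ is $w(T):=\E\sup_{x\in T}g\T x$, where
$g\sim\Nor(0,I_d)$.

A \emph{layer} of width $n$ is a map $\Phi(x)=\ReLU(Wx+b)$, where
$W\in\R^{n\times d}$, $b\in\R^n$, and $\ReLU(t)=\max(t,0)$ acts on each
coordinate. Its \emph{neurons} are the affine functions
$x\mapsto W_\ell\T x+b_\ell$, where $W_\ell$ is the $\ell$-th row of $W$. In a
\emph{one-layer RINN with maximal bias $\lambda$}, the rows are i.i.d.\ and
$b\sim\Unif([-\lambda,\lambda]^n)$ is independent of $W$.

The sets $\Phi(X^+)$ and $\Phi(X^-)$ are \emph{linearly separable with margin at
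least $m>0$} if there are $a\neq0$ and $a_0\in\R$ such that
$\pm(a\T\Phi(x)+a_0)\ge m\|a\|$ for all $x\in X^\pm$. Throughout,
$X:=X^+\cup X^-\subset R\B$. If a class is empty, a large $|a_0|$ gives any
margin. We therefore assume that both are nonempty, which forces $\delta\le2R$.

The size of infinite data is measured as in \cite[Definition~1.2]{GMS}, which
adapts a notion from \cite{DGJS}.

\begin{definition}\label{def:complexity}
Cover each of $X^+$ and $X^-$ by finitely many closed balls, with
$\delta$-separated sets of centers $C^+$ and $C^-$. Require of each ball
$\B(c,r)$ in the cover of $X^\pm$ that $c$ lie in the convex hull of
$X^\pm\cap\B(c,r)$ and that $r\le\mu^{-1}\dist^2(c,C^\mp)$. The least possible
total number of balls is the \emph{$(\delta,\mu)$-mutual complexity} of $X^+$
and $X^-$.
\end{definition}

\subsection{Main Results}

Both theorems express the margin through
\[
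\M(\gamma,N):=\sqrt{\frac{4R(R+\gamma)}{N(1+2R/\gamma)^{2N}-N}}.
\]
The first is \cite[Theorem~1.3]{GMS}.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\eta\in(0,1)$, and let $X^+,X^-\subset R\B$ be
$\delta$-separated.
\begin{itemize}
\item For finite $X$, put $N:=|X|$ and $\gamma:=\delta^2/(8Rd)$.
\item For infinite $X$, let $N$ be the $(\delta,64R^3d/\delta^2)$-mutual
complexity and put $\gamma:=\delta^2/(16Rd)$.
\end{itemize}
Let $\Phi$ be a one-layer RINN with width $n$ and maximal bias $\lambda$, and set
\[
p:=\frac{R}{8(d-1)\lambda}\left(\frac{\delta^2}{8R^2}\right)^d .
\]
Assume one of the following:
\begin{enumerate}
\item[(i)] $W_\ell\sim\Unif(\Sph)$, $\lambda\ge R$, and $n\ge\log(N/\eta)/p$;
\item[(ii)] $W_\ell\sim\Nor(0,I_d)$, $\lambda\ge3R\sqrt d$, and
$n\ge10\log(N/\eta)/p$.
\end{enumerate}
Then, with probability at least $1-\eta$, the sets $\Phi(X^+)$ and $\Phi(X^-)$
are linearly separable with margin at least $\M(\gamma,N)$.
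\end{theorem}

The second is \cite[Theorem~1.4]{GMS}. It is stated there for some constant
$C=C(\delta,R)$, and our proof shows that $C=20$ always works.

\begin{theorem}\label{thm:k}
Let $C\ge20$, $d\ge2$ and $\eta\in(0,1)$, and let $X^+,X^-\subset R\B$ be
$\delta$-separated. Define
\begin{equation}\label{eq:k}
k:=C\left(\frac{32R}{\delta^2}\right)^2(\omega^2+R^2),
\qquad \omega:=w\big((X^+-X^-)\cup X^+\cup X^-\big).
\end{equation}
\begin{itemize}
\item For finite $X$, put $N:=|X|$ and $\gamma:=\delta^2/(18R\sqrt k)$.
\item For infinite $X$, let $N$ be the $(\delta,144R^3\sqrt k/\delta^2)$-mutual
complexity and put $\gamma:=\delta^2/(36R\sqrt k)$.
\end{itemize}
Let $\Phi$ be a one-layer RINN with $W_\ell\sim\Nor(0,I_d)$, maximal bias
$\lambda\ge9R\sqrt k/8$, and width
\[
n\ge\frac{\log(N/\eta)}{q},\qquad
q:=\frac{R}{4\lambda\sqrt k}\left(\frac{2\delta^2}{81R^2}\right)^k .
\]
Then, with probability at least $1-\eta$, the sets $\Phi(X^+)$ and $\Phi(X^-)$
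are linearly separable with margin at least $\M(\gamma,N)$.
\end{theorem}

\subsection{Related Works}

An, Boussaid and Bennamoun \cite{ABB} separated disjoint sets with two
deterministic ReLU layers. Dirksen, Genzel, Jacques and Stollenwerk \cite{DGJS}
did so for $\delta$-separated sets with two random layers, and \cite{GMS} reduced
the number of layers to one. Later work treats interpolation by partly random
three-layer networks \cite{DFG} and separation of unbounded classes by two random
layers \cite{LY}. Both papers refer to \cite{GMS} for the one-layer case, and we
know of no other proof of Theorems~\ref{thm:main} and~\ref{thm:k}.

The proof in \cite{GMS} sorts the data by norm. For each data point, it estimates
the chance that a random hyperplane cuts this point off from all points of
smaller norm in the other class. The estimate uses the measure of spherical caps
and chi-squared tail bounds. For Theorem~\ref{thm:k} it is carried out a second
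time, after a random projection controlled by the matrix deviation inequality.
The output weights come from a recursion, which is run again for infinite sets
and then adjusted for neurons that are selected more than once.

We keep several ideas of \cite{GMS}: hyperplanes nearly tangent to spheres about
the origin, an ordering by norm, conditioning on the length of a Gaussian row, and
the final union bound. Our output weights are, up to sign and scale, the geometric
sequence that bounds their recursion. Such weights are also the standard way to
turn a decision list \cite{Riv,Ant} into a threshold function. Describing a
hyperplane by a point on its normal through the origin is classical in integral
geometry \cite{San}. Lemma~\ref{lem:shift} is a classical consequence of the
Cameron--Martin formula, usually attributed to Borell; see \cite{KLL} on shifted
Gaussian balls.

The new step is to sort the neurons instead of the data, and to cover the data by
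balls attached to the neurons. The random event behind Theorem~\ref{thm:main} then
involves no labels, no ordering and no separation: it says that a random point
falls in a given ball. For Theorem~\ref{thm:k}, the Gaussian shift replaces the
whole reduction of dimension.

\subsection{Proof Strategy}

The proof works at a single scale. Put
\begin{equation}\label{eq:eps}
\eps:=\frac{\delta^2}{8R},\qquad \tau:=\frac{5\eps}{4},\qquad\text{so that}\qquad
\eps\le\frac\delta4\le\frac R2\quad\text{and}\quad\tau\le R .
\end{equation}

\paragraph{Step 1: Viewing Neurons as Points.}
To a point $z$ we attach the affine function $h_z$ with gradient $\hat z$ and
value $\tau$ at $z$, and we call $z$ its \emph{anchor}. Among data of norm at most
$\|z\|+\eps$, this function is positive only near $z$ (Lemma~\ref{lem:local}).

\paragraph{Step 2: Showing That a Net of Anchors Separates.}
Suppose every data point is within $\eps$ of an anchor. Give each neuron the sign
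of the data near its anchor, and a weight that grows geometrically with the rank
of the anchor's norm. At a data point, the nearby neuron outweighs all earlier
ones, and by Step~1 no later one votes against it (Theorem~\ref{thm:det}).

\paragraph{Step 3: Passing to Random Anchors.}
For unit rows, a random anchor has density $\|z\|^{1-d}/(2\lambda d\kappa_d)$ near
the data. So it falls in a ball of radius about $\eps$ with probability at least
of order $(R/d\lambda)(\eps/R)^d$, which is the order of $p$
(Proposition~\ref{prop:anchor}).

\paragraph{Step 4: Removing the Dimension.}
It is enough for a rescaled neuron to be close to $h_c$ on the data. A Gaussian
vector with its mean moved to $\sqrt k\,\hat c$ supplies such a neuron, and moving
the mean costs a factor $e^{-k/2}$ in probability
(Proposition~\ref{prop:gauss}).

\section{A Deterministic Layer Anchored Near the Data Separates It}

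This section carries out Steps 1 and 2. We first record two standard estimates,
which will be used in Steps 3 and 4 respectively.

\subsection{Some Preliminary Lemmas}

\begin{lemma}\label{lem:mean}
If $c\in R\B$ and $0<t\le R/2$, then the average of $\|z\|^{1-d}$ over $\B(c,t)$
is at least $R^{1-d}$.
\end{lemma}

\begin{proof}
If the ball contains the origin, then $\|z\|\le2t\le R$ throughout the ball.
Otherwise $\|z\|^{1-d}$ is smooth on the ball, with Laplacian
$(d-1)\|z\|^{-d-1}\ge0$. By the mean value inequality, its average is then at
least its value at the center, which is $\|c\|^{1-d}\ge R^{1-d}$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $g\sim\Nor(0,I_d)$, let $y\in\R^d$, and let $S=-S$ be a Borel subset of $\R^d$.
Then $\P(g\in y+S)\ge e^{-\|y\|^2/2}\,\P(g\in S)$.
\end{lemma}

\begin{proof}
A change of variables gives
$\P(g\in y+S)=e^{-\|y\|^2/2}\,\E[e^{-y\T g}\mathbf 1_{\{g\in S\}}]$. Since $S=-S$,
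we may replace $e^{-y\T g}$ by $\cosh(y\T g)\ge1$.
\end{proof}

\subsection{Constructing the Anchored Neurons}

For $z\in\R^d$, define
\[
h_z(x):=\hat z\T(x-z)+\tau=\hat z\T x-\|z\|+\tau .
\]
By Cauchy--Schwarz and \eqref{eq:eps},
\begin{equation}\label{eq:h}
\tau-\|x-z\|\le h_z(x)\le2R\qquad\text{for all }x\in R\B .
\end{equation}
The next lemma contains all the geometry that we need.

\begin{lemma}\label{lem:local}
If $x\in R\B$, $\|x\|\le\|z\|+\eps$ and $h_z(x)\ge0$, then $\|x-z\|<3\delta/4$.
\end{lemma}

\begin{proof}
Let $s:=\min(\|z\|,R)$. From $h_z(x)\ge0$ we get $z\T(x-z)\ge-\tau\|z\|$. Since
$t\mapsto2\tau t-t^2$ decreases for $t\ge R$,
\[
\|x-z\|^2=\|x\|^2-\|z\|^2-2z\T(x-z)
\le\|x\|^2-\|z\|^2+2\tau\|z\|\le\|x\|^2-s^2+2\tau s .
\]
Either $\|x\|\le s$, or else $0<\|x\|-s\le\eps$ and $\|x\|+s<2R$. In both cases
$\|x\|^2-s^2<2R\eps$. Hence $\|x-z\|^2<2R(\eps+\tau)=9\delta^2/16$.
\end{proof}

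\subsection{Showing the Layer Makes the Sets Linearly Separable}

A \emph{rescaled neuron} of a layer $\Phi$ is a function
$x\mapsto(W_\ell\T x+b_\ell)/\rho$ with $\rho\ge1$. In the following criterion,
the main case is $f_i=h_{z_i}$.

\begin{theorem}\label{thm:det}
Let $X^+,X^-\subset R\B$ be $\delta$-separated and let $\gamma>0$. Suppose that
points $z_1,\dots,z_N\in\R^d$ and rescaled neurons $f_1,\dots,f_N$ of a layer
$\Phi$, with repetitions allowed, satisfy the following:
\begin{enumerate}
\item[(a)] $f_i\le h_{z_i}$ on $X$ for every $i$;
\item[(b)] for every $x\in X$ there is an $i$ with $\|x-z_i\|\le\eps$ and
$f_i(x)\ge\gamma$.
\end{enumerate}
Then $\Phi(X^+)$ and $\Phi(X^-)$ are linearly separable with margin at least
$\M(\gamma,N)$.
\end{theorem}

\begin{proof}
Reindex so that $\|z_1\|\le\dots\le\|z_N\|$. Since $2\eps<\delta$, the ball
$\B(z_j,\eps)$ meets at most one class. Let $\sigma_j=\pm1$ if it meets $X^\pm$,
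and let $\sigma_j=0$ if it meets neither. Define
\[
F:=\sum_{j=1}^N\sigma_jK^{j-1}\ReLU(f_j),\qquad K:=1+\frac{2R}{\gamma}.
\]

Fix $x\in X$ and take $i$ from (b), so that $\sigma_i$ is the sign of the class of
$x$. Suppose that $j>i$ and $f_j(x)>0$. Then $h_{z_j}(x)>0$ by (a), and
$\|x\|\le\|z_i\|+\eps\le\|z_j\|+\eps$. By Lemma~\ref{lem:local}, every point of
$\B(z_j,\eps)$ is at distance less than $3\delta/4+\eps\le\delta$ from $x$. Hence
$\sigma_j\in\{0,\sigma_i\}$. It follows that all terms of $\sigma_iF(x)$ with $j>i$
are nonnegative. For $j<i$ we have $\ReLU(f_j(x))\le2R$ by (a) and \eqref{eq:h}.
Therefore
\[
\sigma_iF(x)\ge\gamma K^{i-1}-2R\sum_{j<i}K^{j-1}
=\gamma K^{i-1}-\gamma(K^{i-1}-1)=\gamma .
\]

Each $\ReLU(f_j)$ is a coordinate of $\Phi$ multiplied by a number in $(0,1]$. So
$F=a\T\Phi$ for a vector $a$, necessarily nonzero, with $\|a\|\le\sum_jK^{j-1}$. By
Cauchy--Schwarz and the identity $K^2-1=4R(R+\gamma)/\gamma^2$,
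\[
\|a\|^2\le N\,\frac{K^{2N}-1}{K^2-1}=\frac{\gamma^2}{\M(\gamma,N)^2}.
\]
Thus the margin is at least $\gamma/\|a\|\ge\M(\gamma,N)$.
\end{proof}

\section{Generalization to Random Initialization}

\subsection{Passing to a Random Neuron}

Fix $c\in R\B$, and consider one neuron $x\mapsto v\T x+\beta$, where
$\beta\sim\Unif([-\lambda,\lambda])$ is independent of $v$. Put $\rho:=\|v\|$ and
$s:=\tau-\beta/\rho$. When $s>0$, we call $z:=s\hat v$ the \emph{anchor} of the
neuron. Then $\hat z=\hat v$ and $\|z\|=s$, so
\begin{equation}\label{eq:anchor}
(v\T x+\beta)/\rho=h_z(x)\qquad\text{for all }x\in\R^d.
\end{equation}

\begin{proposition}\label{prop:anchor}
Let $d\ge 2$ and $t:=\eps-\eps/(2d)$. The neuron has an anchor in $\B(c,t)$ with
probability
\begin{enumerate}
\item[(i)] at least $p$, if $v\sim\Unif(\Sph)$ and $\lambda\ge R$;
\item[(ii)] at least $p/3$, if $v\sim\Nor(0,I_d)$ and $\lambda\ge3R\sqrt d$.
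\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $\hat v$ is uniform on $\Sph$ and independent of $(\rho,\beta)$.
Condition on a value $\rho\in[1,\lambda/R]$. Then $s$ has density
$\rho/(2\lambda)\ge1/(2\lambda)$ on an interval containing $[\tau-R,\tau+R]$, and
this contains $[0,R+\eps]$ by \eqref{eq:eps}. By polar coordinates, the anchor has
density at least $\|z\|^{1-d}/(2\lambda d\kappa_d)$ on $(R+\eps)\B$, which contains
$\B(c,t)$. By Lemma~\ref{lem:mean}, the conditional probability in question is at
least
\[
\frac{R^{1-d}\,\kappa_dt^d}{2\lambda d\kappa_d}
=\frac{R}{2d\lambda}\Big(1-\frac1{2d}\Big)^d\Big(\frac\eps R\Big)^d
\ge\frac{R}{4d\lambda}\Big(\frac{\delta^2}{8R^2}\Big)^d\ge p .
\]
Here we used Bernoulli's inequality and $4d\le8(d-1)$.

In case (i) we have $\rho=1$ and are done. In case (ii), Markov's inequality gives
\[
\P(1\le\rho\le\lambda/R)\ge\P(v_1^2+v_2^2\ge1)-\P(\rho^2>9d)
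\ge e^{-1/2}-\tfrac19>\tfrac13 . \qedhere
\]
\end{proof}

For the dimension-free bound, we compare the neuron with $h_c$ only on $X$.

\begin{proposition}\label{prop:gauss}
Let $k$ be given by \eqref{eq:k} with $C\ge20$, let $v\sim\Nor(0,I_d)$, and let
$\lambda\ge R\sqrt k$. Then $k\ge1$, and with probability at least
$(R/\lambda)e^{-k/2}\ge q$,
\begin{equation}\label{eq:close}
h_c(x)-\frac{3\eps}4\le\frac{v\T x+\beta}{\sqrt k}\le h_c(x)
\qquad\text{for all }x\in X .
\end{equation}
\end{proposition}

\begin{proof}
Put $L:=\eps\sqrt k/4=\sqrt{C(\omega^2+R^2)}$. Then $L\ge4R$, which implies
$k\ge1$. Also $L\ge2(2\omega+R)$ by Cauchy--Schwarz. For $g\sim\Nor(0,I_d)$ and any
$x_0\in X$,
\[
\E\sup_{x\in X}|g\T x|\le\E\sup_{x,y\in X}g\T(x-y)+\E|g\T x_0|
\le2w(X)+R\le2\omega+R\le\frac L2 .
\]
By Markov's inequality, the closed symmetric set
$S:=\{u\in\R^d:|u\T x|\le L\text{ for all }x\in X\}$ has Gaussian measure at least
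$1/2$. Consider the event
\[
u:=v-\sqrt k\,\hat c\in S\qquad\text{and}\qquad
\theta:=\beta+\sqrt k\,\|c\|\in[3L,4L].
\]
The second condition confines $\beta$ to an interval of length $L$ inside
$[-R\sqrt k,\eps\sqrt k]\subset[-\lambda,\lambda]$. By Lemma~\ref{lem:shift} and
independence, the event has probability at least
\[
\frac{e^{-k/2}}2\cdot\frac L{2\lambda}\ge\frac R\lambda\,e^{-k/2}\ge q,
\]
where the last step uses $k\ge1$ and $2\delta^2/(81R^2)\le8/81<e^{-1/2}$. Finally,
$\tau\sqrt k=5L$, so on this event every $x\in X$ satisfies
\[
v\T x+\beta-\sqrt k\,h_c(x)=u\T x+\theta-5L\in[-3L,0].
\]
Dividing by $\sqrt k$ gives \eqref{eq:close}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:k}}

In both theorems, $X$ is covered by $N$ balls $\B(c_i,r)$ with $c_i\in R\B$, where
$r=0$ if $X$ is finite and $r=\gamma$ otherwise. Indeed, the centers in
Definition~\ref{def:complexity} lie in $R\B$ by convexity. So the radii are at most
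$4R^2/\mu$, which equals $\gamma$ for both choices of $\mu$. For finite and
infinite $X$ alike, we thus have
\begin{equation}\label{eq:r}
r\le\gamma\qquad\text{and}\qquad
r+\gamma=\begin{cases}
\eps/d&\text{in Theorem~\ref{thm:main}},\\
4\eps/(9\sqrt k)&\text{in Theorem~\ref{thm:k}}.
\end{cases}
\end{equation}
We also use the following union bound. Suppose that a single neuron has each of $N$
given properties with probability at least $\alpha$, and that
$n\ge\log(N/\eta)/\alpha$. Then the probability that some property is missed by all
$n$ neurons is at most $N(1-\alpha)^n\le Ne^{-\alpha n}\le\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The proof of Proposition~\ref{prop:anchor} counts only neurons with $\rho\ge1$. So
by the union bound, with probability at least $1-\eta$, every ball $\B(c_i,t)$
contains the anchor $z_i$ of such a neuron. By \eqref{eq:anchor}, $f_i:=h_{z_i}$ is
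then a rescaled neuron of $\Phi$, and condition (a) of Theorem~\ref{thm:det} holds
with equality. By \eqref{eq:r} we have $r\le\eps/(2d)$. For $x\in X\cap\B(c_i,r)$,
this and \eqref{eq:h} give
\[
\|x-z_i\|\le t+r\le\eps,\qquad
f_i(x)\ge\tau-t-r=\frac\eps4+\frac\eps{2d}-r\ge\frac\eps d-r=\gamma .
\]
So (b) holds as well, and Theorem~\ref{thm:det} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
By Proposition~\ref{prop:gauss} and the union bound, with probability at least
$1-\eta$ there is for each $i$ a rescaled neuron $f_i$ with
$h_{c_i}-3\eps/4\le f_i\le h_{c_i}$ on $X$. Take $z_i:=c_i$, so that (a) holds. By
\eqref{eq:r} and $k\ge1$ we have $r+\gamma\le\eps/2$. For $x\in X\cap\B(c_i,r)$,
this and \eqref{eq:h} give
\[
\|x-z_i\|\le r\le\eps,\qquad
f_i(x)\ge\tau-r-\frac{3\eps}4=\frac\eps2-r\ge\gamma .
\]
So (b) holds as well, and Theorem~\ref{thm:det} applies.
\end{proof}

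\section{Conclusion}

Both separation theorems of \cite{GMS} follow from one deterministic criterion,
Theorem~\ref{thm:det}. A random layer meets it by a volume estimate in the first
theorem, and by a Gaussian shift in the second.

The proofs give slightly more than was stated. In Theorem~\ref{thm:main}(ii), the
factor $10$ can be lowered to $3$. In Theorem~\ref{thm:k}, the number $q$ can be
raised to $(R/\lambda)e^{-k/2}$. Finally, the event used for
Theorem~\ref{thm:main} depends on the data only through the cover. We may therefore
cover all of $R\B$ by $N\le(1+32dR^2/\delta^2)^d$ balls of radius
$r=\gamma=\eps/(2d)$ centered in $R\B$, using the usual volume bound on nets. With
this $N$ and probability at least $1-\eta$, a single random layer separates every
$\delta$-separated pair of subsets of $R\B$ at once.

\end{document}
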